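\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}

\title{A Short Proof of Linear Convergence for the Scaled Gradient\\
Modified Non-monotone Line Search Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Ansari, Babu, Sahu and Yao that the scaled gradient modified non-monotone line search method converges linearly for strongly quasiconvex functions. The usual case analysis is replaced by adding two consecutive decreases of the non-monotone reference value. The proof does not use the direction assumption of the original theorem, so it also covers constrained minimizers at which the gradient is nonzero.
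\end{abstract}

\noindent\textbf{AMS classification:} 90C26; 49M37; 65K05

\section{Introduction}\label{S:1}

A line search method $x_{k+1}=x_k+\lambda_kd_k$ is called non-monotone when it compares $f(x_{k+1})$ with a reference value $\T_k$ that may exceed $f(x_k)$. Grippo et al.~\cite{GLL86} took for $\T_k$ the largest of several recent function values. Zhang and Hager~\cite{ZH04} used a weighted average instead, and proved R-linear convergence for unconstrained strongly convex problems.

Our concern is the constrained problem
\begin{equation}\label{P}
\min_{x\in K}f(x),
\end{equation}
with $K\subseteq\R^n$ nonempty, closed and convex, and $f:K\to\R$ differentiable. The scaled gradient projection method for \eqref{P} is due to Bonettini et al.~\cite{BZZ09}. Yan et al.~\cite{YWH18} combined it with the Zhang--Hager rule and obtained a linear rate under strong convexity. Ansari et al.~\cite{ABSY26} combined it with a modified averaging rule, which they credit to Gu and Mo and to Ou and Liu. We refer to the resulting method as SGM.

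Their main result \cite[Theorem 4.1]{ABSY26} is the following. Let $f$ be strongly quasiconvex, with Lipschitz gradient, bounded initial level set and minimizer $x^*$. Suppose that the iterates of SGM satisfy the \emph{direction assumption}
\begin{equation}\label{DA}
\nabla f(x_k)^\top d_k\le -c\|\nabla f(x_k)\|^2,\quad\forall k\ge0,
\end{equation}
for some $c\in(0,1)$. Then, for some $\theta\in(0,1)$,
\begin{equation}\label{rate}
f(x_k)-f(x^*)\le\theta^k\bigl(f(x_0)-f(x^*)\bigr),\quad\forall k\ge0.
\end{equation}

The proof in \cite{ABSY26}, the only one known to us, follows the scheme of \cite[Theorem 3.1]{ZH04}. The obstacle is that a step lowers $\T_k$ by a multiple of $f(x_k)-f(x^*)$, which may be much smaller than $\T_k-f(x^*)$. To overcome it, one bounds $\lambda_k$ and $\|d_k\|$ from above and deduces $\|\nabla f(x_{k+1})\|\le b\|\nabla f(x_k)\|$. One then treats large and small gradients separately, quoting a Polyak--\L{}ojasiewicz inequality in the second case.

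Two other routes to linear rates are known for averaged line searches. Qian et al.~\cite{QTPQ25} and Kanzow and Lehmann~\cite{KL24} study differences $\T_k-\T_{k+m}$ under the Kurdyka--\L{}ojasiewicz property. They also split the indices into two classes, and their rates are asymptotic. Alshahrani~\cite[Theorem 5.7]{A26} analyzes an extension of SGM to variational inequalities by a contraction argument. It requires a small projection parameter and a strongly monotone operator, which for \eqref{P} means a strongly convex $f$.

In this study, we observe that the obstacle disappears when two steps are taken together. The step arriving at $x_k$ lowers the reference value by a multiple of $\T_{k-1}-f(x_k)$. The step leaving $x_k$ lowers it by a multiple of $f(x_k)-f(x^*)$. These two quantities add up to $\T_{k-1}-f(x^*)$. Hence the upper bounds on $\lambda_k$ and $\|d_k\|$, the comparison of successive gradients and the case distinction can all be dropped. What remains is one inequality for the projection and the standard backtracking estimate. Neither involves $\|\nabla f(x_k)\|$, and so \eqref{DA} is not needed.

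Section~\ref{S:2} derives the elementary inequalities that we use. Section~\ref{S:3} recalls SGM and estimates a single step. Section~\ref{S:4} proves \eqref{rate}. Section~\ref{S:5} gives a fractional program for which \eqref{rate} holds although \eqref{DA} fails.

\section{Preliminaries}\label{S:2}

Our notation follows \cite{ABSY26}. For $\mu\ge1$, the set $\mathfrak D_\mu$ consists of the symmetric $n\times n$ matrices with spectrum in $[1/\mu,\mu]$; it is closed under inversion. For $\D\in\mathfrak D_\mu$, we put $\|x\|_\D^2=x^\top\D x$ and write $P_{K,\D}(x)$ for the point of $K$ nearest to $x$ in this norm.

If $\nabla f$ is $L$-Lipschitz on $K$, then integrating $[\nabla f(x+t(y-x))-\nabla f(x)]^\top(y-x)$ over $t\in[0,1]$ gives
\begin{equation}\label{taylor}
\bigl|f(y)-f(x)-\nabla f(x)^\top(y-x)\bigr|\le\frac L2\|y-x\|^2,\quad\forall x,y\in K.
\end{equation}

\begin{definition}[Polyak \cite{P66}]\label{def}
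The function $f$ is \emph{strongly quasiconvex} on $K$ with modulus $\gamma>0$ if
\[
f(x+t(y-x))\le\max\{f(x),f(y)\}-\frac\gamma2t(1-t)\|x-y\|^2,\quad\forall x,y\in K,\ \forall t\in[0,1].
\]
\end{definition}

The inequality printed in \cite{ABSY26} omits the factor $t(1-t)$. It implies the one above, so our result covers either reading.

Take for $y$ a minimizer $x^*$ of $f$ on $K$, so that the maximum equals $f(x)$. Subtracting $f(x)$, dividing by $t$ and letting $t\downarrow0$, we get the classical inequality (see \cite[Theorem 3]{LMV24})
\begin{equation}\label{sqc}
\frac\gamma2\|x-x^*\|^2\le\nabla f(x)^\top(x-x^*),\quad\forall x\in K.
\end{equation}

\section{Non-monotone Line Search Method and Its Descent Properties}\label{S:3}

Fix $\mu\ge1$ and sequences with $0<\alpha_{\min}\le\alpha_k\le\alpha_{\max}<\infty$ and $0\le\eta_k\le\eta_{\max}<1$.

\begin{algorithm}[SGM, {\cite[Algorithm 3.1]{ABSY26}}]\label{A:1}
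Take $x_0\in K$, $\beta,\delta_1\in(0,1)$ and $\delta_2\ge0$.

\smallskip
\noindent\textsc{Step 1:} Put $\T_0=f(x_0)$ and $k=0$.

\smallskip
\noindent\textsc{Step 2:} Pick $\D_k\in\mathfrak D_\mu$ and put
\[
y_k=P_{K,\D_k^{-1}}\bigl(x_k-\alpha_k\D_k\nabla f(x_k)\bigr),\qquad
d_k=y_k-x_k,\qquad \Delta_k=-\nabla f(x_k)^\top d_k.
\]
Stop if $d_k=0$.

\smallskip
\noindent\textsc{Step 3:} Put $s_k=\Delta_k/\|d_k\|^2$. Let $\lambda_k$ be the first number $\lambda$ in the list $s_k,s_k\beta,s_k\beta^2,\dots$ for which $x_k+\lambda d_k$ lies in the domain $K$ of $f$ and
\begin{equation}\label{armijo}
f(x_k+\lambda d_k)\le\T_k-\delta_1\lambda\Delta_k-\delta_2\lambda^2\|d_k\|^2.
\end{equation}
Put $x_{k+1}=x_k+\lambda_kd_k$ and
\begin{equation}\label{update}
\T_{k+1}=\eta_{k+1}\T_k+(1-\eta_{k+1})f(x_{k+1}).
\end{equation}
Increase $k$ by one and return to \textsc{Step 2}.
\end{algorithm}

\begin{remark}
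(a) In \cite{ABSY26}, it is also required that $\delta_1<\beta$, $\delta_2>0$ and $\D_k\in\mathfrak D_{\mu_k}$ with $\mu_k\le\mu$. This is a special case of the above.

(b) Since $s_k$ may exceed $1$, a trial point may lie outside $K$ (see Example~\ref{ex}). The requirement that the accepted point belong to $K$ is implicit in \cite{ABSY26}, where $f$ is defined on $K$ and $x_k\in K$ is used throughout. Stating it loses nothing: if $f$ is extended beyond $K$ and only \eqref{armijo} is tested, then every run whose iterates stay in $K$ is also a run of Algorithm~\ref{A:1}.
\end{remark}

From now on, we assume:
\begin{itemize}
\item[(H1)] $f$ is strongly quasiconvex on $K$ with modulus $\gamma>0$, and $x^*$ solves \eqref{P}.
\item[(H2)] $\nabla f$ is $L$-Lipschitz on $K$.
\end{itemize}
We write
\[
e_k=f(x_k)-f(x^*),\qquad \nu=\mu\max\{\alpha_{\max},1/\alpha_{\min}\}\ge1,
\]
so that $(\alpha_k\D_k)^{-1}\in\mathfrak D_\nu$ for every $k$.

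The first proposition is a scaled inequality of proximal Polyak--\L{}ojasiewicz type \cite{KNS16}. Its proof uses the familiar device of testing a quadratic model on the segment from $x_k$ to $x^*$, as in Nesterov~\cite{N13}. For $K=\R^n$, a version of its final estimate appears in \cite[Section 5.1]{LMV24}.

\begin{proposition}\label{p1}
Let $t=\min\{1,\frac{\gamma}{2\nu}\}$ and $\sigma=\frac{t\gamma}{2(\gamma+L)}$. If $x_k\in K$, then
\begin{equation}\label{gap}
\Delta_k\ge\frac1{2\nu}\|d_k\|^2+\sigma e_k.
\end{equation}
In particular, Algorithm~\ref{A:1} can stop only at a solution of \eqref{P}.
\end{proposition}

\begin{proof}
Expanding the squared norm in the definition of $y_k$ shows that $y_k$ minimizes
\[
Q(y)=\nabla f(x_k)^\top(y-x_k)+\frac1{2\alpha_k}\|y-x_k\|_{\D_k^{-1}}^2
\]
over $K$. Put $p=\nabla f(x_k)^\top(x_k-x^*)$. Since $x_k+t(x^*-x_k)\in K$,
\[
-\Delta_k+\frac1{2\nu}\|d_k\|^2\le Q(y_k)\le Q\bigl(x_k+t(x^*-x_k)\bigr)
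\le-tp+\frac{\nu t^2}2\|x_k-x^*\|^2\le-\frac{tp}2,
\]
where the last step uses $\nu t\le\gamma/2$ and \eqref{sqc}. Finally, \eqref{taylor} and \eqref{sqc} give
\[
e_k\le p+\frac L2\|x_k-x^*\|^2\le\Bigl(1+\frac L\gamma\Bigr)p,
\]
that is, $tp/2\ge\sigma e_k$.
\end{proof}

The second proposition is the usual backtracking argument; compare \cite{ZH04} and \cite[Lemma 5.3]{A26}.

\begin{proposition}\label{p2}
Let $\bar\lambda=\frac{1-\delta_1}{\nu(L+2\delta_2+2)}$ and $\rho=\delta_1\beta\bar\lambda\sigma\in(0,1)$. Algorithm~\ref{A:1} is well defined, every iterate satisfies $f(x_k)\le\T_k$, and every step satisfies
\begin{equation}\label{dec}
\T_k-f(x_{k+1})\ge\delta_1\beta\bar\lambda\,\Delta_k\ge\rho e_k\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $x_k\in K$ and $f(x_k)\le\T_k$, as is true for $k=0$, and let $d_k\ne0$. By \eqref{gap}, we have $\|d_k\|^2\le2\nu\Delta_k$, and hence $\bar\lambda\le\frac1{2\nu}\le\min\{1,s_k\}$. For $0<\lambda\le\bar\lambda$, the point $x_k+\lambda d_k$ lies on the segment $[x_k,y_k]\subseteq K$, and \eqref{taylor} yields
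\[
f(x_k+\lambda d_k)+\delta_2\lambda^2\|d_k\|^2
\le f(x_k)-\lambda\Delta_k+\nu(L+2\delta_2)\lambda^2\Delta_k
\le\T_k-\delta_1\lambda\Delta_k.
\]
So every such $\lambda$ is acceptable. As $s_k\ge\bar\lambda$, one of the numbers $s_k\beta^j$, $j\ge0$, lies in $(\beta\bar\lambda,\bar\lambda]$. Thus the search ends with $\lambda_k>\beta\bar\lambda$, and \eqref{dec} follows from \eqref{armijo} and \eqref{gap}. In particular, $f(x_{k+1})\le\T_k$, so \eqref{update} gives $f(x_{k+1})\le\T_{k+1}$, which closes the induction.
\end{proof}

\section{R-linear Convergence}\label{S:4}

The following theorem contains \cite[Theorem 4.1]{ABSY26}.

\begin{theorem}\label{main}
Let $K\subseteq\R^n$ be nonempty, closed and convex, and let $f:K\to\R$ be a differentiable function satisfying {\rm(H1)} and {\rm(H2)}. With $\rho$ as in Proposition~\ref{p2}, put
\[
\theta=\sqrt{1-(1-\eta_{\max})\rho}\in(0,1).
\]
Then every iterate $x_k$ of Algorithm~\ref{A:1} satisfies
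\[
f(x_k)-f(x^*)\le\T_k-f(x^*)\le\theta^k\bigl(f(x_0)-f(x^*)\bigr).
\]
\end{theorem}

\begin{proof}
The first inequality is part of Proposition~\ref{p2}. Put $E_k=\T_k-f(x^*)$. By \eqref{update} and \eqref{dec},
\begin{equation}\label{drop}
E_k-E_{k+1}\ge(1-\eta_{\max})(E_k-e_{k+1})\ge(1-\eta_{\max})\rho e_k.
\end{equation}
For $k\ge1$, add the first of these lower bounds at index $k-1$ to the second at index $k$. Since $E_{k-1}-e_k\ge0$ and $\rho<1$, we obtain
\[
E_{k-1}-E_{k+1}\ge(1-\eta_{\max})\bigl[(E_{k-1}-e_k)+\rho e_k\bigr]\ge(1-\eta_{\max})\rho E_{k-1}.
\]
Thus $E_{k+1}\le\theta^2E_{k-1}$. As $E_0=e_0$, \eqref{drop} also gives $E_1\le\theta^2E_0\le\theta E_0$. By induction, $E_k\le\theta^kE_0$ for all $k$.
\end{proof}

\begin{remark}
(a) The iterates themselves converge R-linearly. Indeed, Definition~\ref{def} with $y=x^*$ and $t=1/2$ gives $\|x_k-x^*\|^2\le8e_k/\gamma\le8\theta^ke_0/\gamma$.

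(b) The direction assumption \eqref{DA} can hold only if $\nabla f(x^*)=0$. Along an infinite run, \eqref{DA} and \eqref{dec} give
\[
c\|\nabla f(x_k)\|^2\le\Delta_k\le E_k/(\delta_1\beta\bar\lambda)\to0,
\]
while $x_k\to x^*$. A finite run ends at $x_k=x^*$ with $\Delta_k=0$. Theorem~\ref{main} places no restriction on $\nabla f(x^*)$.
\end{remark}

\section{An Application to Fractional Programming}\label{S:5}

\begin{example}\label{ex}
Let $K=[0,1]$ and $f(x)=x/(1+x)$, so that $x^*=0$. On $K$ we have $\frac14\le f'\le1$ and $-2\le f''<0$. Hence $f$ is not convex, and (H2) holds with $L=2$. For $0\le y\le x\le1$ and $t\in[0,1]$,
\[
f(x+t(y-x))\le f(x)-\tfrac14t(x-y)\le f(x)-\tfrac14t(1-t)(x-y)^2.
\]
By symmetry, (H1) holds with $\gamma=1/2$, and Theorem~\ref{main} applies to every run of SGM. Since $f'(x^*)=1$, no run satisfies \eqref{DA}.

The example also shows that trial points can be infeasible. For $x_0=1/4$ and $\alpha_0=\D_0=1$, we get $d_0=-1/4$ and $s_0=64/25$, so that $x_0+s_0d_0=-39/100\notin K$.
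\end{example}

\section{Conclusion}

The linear convergence of SGM follows from the projection inequality \eqref{gap}, a lower bound on the step size, and the sum of two consecutive decreases of $\T_k$. The argument yields an explicit rate and removes the direction assumption. Its last step uses only $\T_0=f(x_0)$, the update \eqref{update} and the inequality $f(x_{k+1})\le\T_k-\rho(f(x_k)-f(x^*))$, so it applies to any averaged non-monotone method with these properties.

\end{document}
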